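\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmax}{\lambda_{\max}}

\title{\textbf{The Size of Joint Determinantal Representations\\ of Several Quadratic Polynomials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex set cut out by $k$ real zero quadratic polynomials in $n\ge2$ variables is described by a block diagonal symmetric linear matrix inequality (LMI) of size $kn$. We study how much a joint representation, without auxiliary variables, can save. If all the quadratic parts are \textit{negative semidefinite}, the product of the polynomials has a monic symmetric determinantal representation of size $\lceil k/2\rceil(n+3)$. For even $k$ and odd $n\ge5$ this is exactly the worst case. Arbitrary LMIs do little better: for $n\ge3$ there is an open set of $k$-tuples of ellipsoids whose intersection needs size at least $k\lceil n/2\rceil$. Without the sign condition, explicit systems need the full size $kn$. For any two irreducible quadratics, neither of them redundant, we determine the least LMI size up to an additive $3$. We also find the least degree of a determinantal multiple of an irreducible real zero quadratic whose quadratic part is not negative semidefinite. Hermitian versions of these results are proved at the same time.
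\end{abstract}

\section{Introduction}

This paper is concerned with the size of the matrices needed to represent several quadratic polynomials at once. We consider monic determinantal representations (MDRs) of their product and, more generally, linear matrix inequalities (LMIs) which describe the convex set that they cut out. These sets are the feasible regions of convex quadratically constrained programs and of second order cone programs. The usual way to turn such a program into a semidefinite program uses one diagonal block for each constraint. For $k$ constraints in $n$ variables the size is then about $kn$, and we ask how far it can be reduced without introducing new variables.

A single quadratic polynomial $f=x^TAx+b^Tx+1$ is well understood. Building on work of Netzer and Thom \cite{NT}, Dey and Pillai \cite{DP} proved that $f$ has an MDR if and only if $A\preceq0$ or $f$ has an MDR of size $2$, and they characterized the latter case by a rank condition. For $A\preceq0$ they gave symmetric and Hermitian MDRs of sizes at most $n+1$ and $\lceil n/2\rceil+1$. Kummer \cite{Ku} showed that a symmetric LMI for the unit ball of $\R^n$ has size at least $n/2$, and Li and Shu \cite{LS} recently obtained the optimal bound $n$. For an intersection of $k$ quadrics, the degree of the boundary gives the lower bound $2k$, which is attained in the plane \cite{HV}. We know of no earlier lower bound of order $kn$ for these sets. The exponential bounds of \cite{RRSW} concern general hyperbolicity cones and do not apply to them.

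We show that the sign condition of Dey and Pillai also governs the worst case size for systems. If every quadratic part is negative semidefinite, then any two of the polynomials can share one block, which roughly halves the size of the block diagonal sum of the representations in \cite{DP}. As $k,n\to\infty$ this factor of two is the best possible in the worst case, even among all LMIs. For symmetric MDRs of the product, with $k$ even and $n\ge5$ odd, the worst case is exactly $k(n+3)/2$ (Theorem~\ref{concave}). If the sign condition is dropped, the worst case size of a symmetric LMI is exactly $kn$ for all $n\ge2$ (Corollary~\ref{worst}).

For two irreducible and irredundant constraints we treat every instance. Each quadratic has a dual ellipsoid, which contains the origin precisely when $A\preceq0$. If the two dual ellipsoids are disjoint, the block diagonal LMI is optimal. If they meet, we find the least size up to an additive $3$ (Theorem~\ref{two}). The lower bounds rest on a count of eigenvalues, which also extends the rank obstruction of \cite{DP} from $f$ to all multiples of $f$ (Theorem~\ref{one}).

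\section{Preliminaries}

Let $\K$ be $\R$ or $\C$, and let $\beta=\dim_\R\K$. A \textit{pencil} of size $d$ is a matrix $L(x)=x_1L_1+\dots+x_nL_n$ with self-adjoint $L_j\in\K^{d\times d}$. It \textit{describes} the set $\{x\in\R^n: I+L(x)\succeq0\}$, and it is an MDR of the polynomial $\det(I+L(x))$. Thus $\K=\R$ is the symmetric case and $\K=\C$ is the Hermitian case. An LMI whose solution set contains the origin in its interior can be made monic without increasing its size \cite{RG,HV}, so we only consider monic LMIs. Eigenvalues are counted with multiplicity. We put
\[
s(r)=1+\Big\lceil\frac{r-1}{\beta}\Big\rceil=
\begin{cases} r, & \K=\R,\\ \lfloor r/2\rfloor+1, & \K=\C.\end{cases}
\]

Let $f=x^TAx+b^Tx+1$ with $A$ real symmetric, and set $c=b/2$ and $R=cc^T-A$. In the notation of \cite{DP}, $R=-Q/(1,1)$. Then $f=(1+c^Tx)^2-x^TRx$. The polynomial $f$ is \textit{real zero} (RZ), meaning that it has only real zeros on each line through the origin, if and only if $R\succeq0$. In that case
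\begin{equation}\label{roots}
f(tx)=(1+t\lambda^+(x))(1+t\lambda^-(x)),\qquad \lambda^\pm(x)=c^Tx\pm\sqrt{x^TRx}.
\end{equation}
We call $r=\rank R$ the \textit{rank} of $f$. It is at least $2$ exactly when $f$ is irreducible of degree two. The \textit{region} and the \textit{dual ellipsoid} of $f$ are
\[
C=\{x:\sqrt{x^TRx}\le1+c^Tx\},\qquad E=\{c+R^{1/2}u:\|u\|\le1\}.
\]
The numbers $\lambda^+(x)$ and $\lambda^-(x)$ are the maximum and minimum of $p^Tx$ over $p\in E$. Since $\lambda^+(x)\lambda^-(x)=x^TAx$, we have $A\preceq0$ if and only if $0\in E$. We then call $f$ \textit{concave}. The data of a polynomial $f_i$ carry the subscript $i$.

\begin{definition}
For RZ quadratics $f_1,\dots,f_k$, let $\sigma(f_1,\dots,f_k)$ be the least size of a pencil describing $C_1\cap\dots\cap C_k$. Let $\tau(f_1,\dots,f_k)$ be the least size of an MDR of $f_1\cdots f_k$, or $\infty$ if there is none.
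\end{definition}

We have $-x\in C_i$ if and only if $\lambda_i^+(x)\le1$, and $I+L(-x)\succeq0$ if and only if $\lmax(L(x))\le1$. By homogeneity, $L$ describes $C_1\cap\dots\cap C_k$ if and only if
\begin{equation}\label{gauge}
\max\{0,\lmax(L(x))\}=\max\{0,\lambda_1^+(x),\dots,\lambda_k^+(x)\}\quad\text{for all }x\in\R^n.
\end{equation}
By (\ref{roots}), $L$ is an MDR of $f_1\cdots f_k$ if and only if the nonzero eigenvalues of $L(x)$ are the nonzero numbers among the $\lambda_i^\pm(x)$, for every $x$. Hence $\sigma\le\tau$.

We recall the standard pencil for one region. Write $x^TRx=\ell_1^2+\dots+\ell_r^2$ with $r\ge2$ linear forms. Choose a real linear map $u:\R^n\to\K^{s(r)-1}$ with $\|u\|^2=\ell_1^2+\dots+\ell_{r-1}^2$, by pairing the forms as real and imaginary parts when $\K=\C$. The pencil
\begin{equation}\label{arrow}
(c^Tx)I+\begin{bmatrix}\ell_r&u^*\\u&-\ell_rI\end{bmatrix}
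\end{equation}
has size $s(r)$. Its eigenvalues are $\lambda^\pm(x)$ and $s(r)-2$ copies of $c^Tx-\ell_r$, which lies between them, so it describes $C$. Some of the $\ell_j$ may be zero. Taking block diagonal sums gives $\sigma(f_1,\dots,f_k)\le k\,s(n)$ for $n\ge2$, and $\sigma(f_1,\dots,f_k)\le\sum_is(r_i)$ when all $r_i\ge2$.

\section{Pencils Containing a Given Quadratic Polynomial}

In this section $f$ is an RZ quadratic of rank $r\ge2$.

\subsection{Counting eigenvalues}

\begin{lemma}\label{cont}
Let $P(t,x)$ be a complex polynomial with $P(\lambda^+(x),x)=0$ on a nonempty open subset of $\R^n$. Then $P(\lambda^+(x),x)=P(\lambda^-(x),x)=0$ for all $x\in\R^n$.
\end{lemma}
\begin{proof}
Write $P(\lambda^\pm(x),x)=P_0(x)\pm P_1(x)\sqrt{x^TRx}$ with polynomials $P_0,P_1$. Then $P_0^2=P_1^2\,x^TRx$ on an open set, and hence identically. A quadratic form of rank at least $2$ is not a square in $\C(x)$, so $P_0=P_1=0$.
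\end{proof}

The next lemma says that a concave eigenvalue must have many eigenvalues above it. Hessians were used to bound the size of determinantal representations by Mignon and Ressayre \cite{MR}. Here we use the sign of the Hessian as well as its rank, and this tells us where the eigenvalues lie.

\begin{lemma}\label{count}
Suppose that $\lambda^+(x)$ is an eigenvalue of the pencil $L(x)$ for all $x$ in a nonempty open set. Then for every $x\in\R^n$, the matrix $L(x)$ has at least $s(r)$ eigenvalues in $[\lambda^-(x),\infty)$ and at least $s(r)$ eigenvalues in $(-\infty,\lambda^+(x)]$.
\end{lemma}
\begin{proof}
By Lemma~\ref{cont}, $M(x)=L(x)-\lambda^-(x)I$ is singular for all $x$. On a dense open set, $Rx\ne0$ and the rank of $M(x)$ is locally constant. Near a point $x$ of this set, choose a smooth unit vector $v$ with $Mv=0$. Denote derivatives in a direction $z\in\R^n$ by primes. Then
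\[
M'v+Mv'=0,\qquad M''v+2M'v'+Mv''=0.
\]
Multiply the second equation by $v^*$ and use the first. Since $L$ is linear, we get
\[
2(v')^*Mv'=v^*M''v=\big(\sqrt{x^TRx}\big)''.
\]
The right side is a positive semidefinite quadratic form in $z$ of rank $r-1$. Let $Z\subseteq\R^n$ be a subspace of dimension $r-1$ on which it is definite. Let $V$ be the span of the eigenvectors of $M(x)$ with positive eigenvalues. For $0\ne z\in Z$, the projection of $v'$ to $V$ is nonzero, and it depends real linearly on $z$. Hence $\beta\dim_\K V\ge r-1$. Counting $v$ as well, $M(x)$ has at least $s(r)$ nonnegative eigenvalues. This extends to all $x$ by continuity. Replacing $x$ by $-x$ gives the second assertion.
\end{proof}

Part 1 of the following lemma is a form of the fact that the kernel of an LMI is constant on the relative interior of a face \cite{RG}.

\begin{lemma}\label{flat}
Suppose that $\lmax(L(x))=\lambda^+(x)$ on a nonempty open set $\Omega$. Let $W$ be the span of all eigenvectors of $L(x)$ for $\lambda^+(x)$, as $x$ ranges over $\Omega$. Then
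\begin{enumerate}
\item $L(z)w=(c^Tz)w$ for all $z\in\ker R$ and $w\in W$;
\item for every $x\in\R^n$, the space $W$ contains eigenvectors of $L(x)$ for $\lambda^+(x)$ and for $\lambda^-(x)$;
\item $\dim_\K W\ge s(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x\in\Omega$, $L(x)v=\lambda^+(x)v$ and $z\in\ker R$. The matrix $M(t)=\lambda^+(x+tz)I-L(x+tz)$ is affine in $t$, with slope $(c^Tz)I-L(z)$. It is positive semidefinite for small $|t|$, and $M(0)v=0$. So the affine function $v^*M(t)v$ vanishes identically, and $M(t)v=0$ for small $|t|$. This proves 1. For 2, apply Lemma~\ref{cont} to the maximal minors of the map $tI-L(x):W\to\K^d$. For 3, apply Lemma~\ref{count} to the compression of $L$ to $W$.
\end{proof}

\subsection{Determinantal multiples}

For the real ball, part 1 below is the bound of Li and Shu \cite{LS}. We record it for comparison with the later results.

\begin{theorem}\label{one}
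Let $f=x^TAx+b^Tx+1$ be an RZ quadratic of rank $r\ge2$.
\begin{enumerate}
\item $\sigma(f)=s(r)$.
\item If $A$ is not negative semidefinite, then the least degree of a multiple of $f$ having an MDR of any size is exactly $s(r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The pencil (\ref{arrow}) gives both upper bounds. Suppose that $L$ describes $C$, or that $f$ divides $\det(I+L)$. By (\ref{gauge}) or (\ref{roots}), $\lambda^+(x)$ is an eigenvalue of $L(x)$ on the nonempty open set where it is positive. So Lemma~\ref{count} applies, and 1 follows.

If $A\not\preceq0$, there is an $x$ with $\lambda^+(x)\lambda^-(x)>0$. After changing the sign of $x$ if necessary, $\lambda^-(x)>0$. Then $L(x)$ has at least $s(r)$ positive eigenvalues, so $\det(I+tL(x))$ has degree at least $s(r)$ in $t$.
\end{proof}

\begin{remark}
If the multiple is $f$ itself, part 2 gives $s(r)\le2$. This is the obstruction of \cite{DP}: $r\le2$ in the symmetric case and $r\le3$ in the Hermitian case.
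\end{remark}

\section{Joint Representations of Two Quadratic Polynomials}

\subsection{Sharing one block}

For $\K=\R$ the next lemma is a special case of the factorization theorem for positive semidefinite bivariate matrix forms, due to Leep and to Blekherman, Plaumann, Sinn and Vinzant; see \cite[Corollary 1.5]{BPSV}. We give a construction which works over both fields.

It uses the converse of Cauchy's interlacing theorem \cite{FP}: if $\nu_0\le\alpha_1\le\nu_1\le\dots\le\alpha_m\le\nu_m$, then there is a real $(m+1)\times m$ matrix $V$ with $V^TV=I$ and $V^T\diag(\nu)V=\diag(\alpha)$.

\begin{lemma}\label{forms}
Let $q_1,q_2$ be positive semidefinite quadratic forms on $\R^n$. There are real linear maps $u_1,u_2:\R^n\to\K^{s(n)+1}$ such that, for all $x$,
\[
\|u_1(x)\|^2=q_1(x),\qquad \|u_2(x)\|^2=q_2(x),\qquad u_1(x)^*u_2(x)=0.
\]
\end{lemma}
\begin{proof}
Put $s=s(n)$ and $g=2\beta$. Factor out the kernel of $q_1+q_2$, and then add to $q_1$ the squares of new variables, to be set to zero at the end. In this way we may assume that $q_1+q_2$ is definite and that $n-1=\beta(s-1)$. In suitable coordinates $x_0,\dots,x_{n-1}$,
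\[
q_1=\sum_j\mu_jx_j^2,\qquad q_2=\sum_j(1-\mu_j)x_j^2,\qquad 0\le\mu_0\le\dots\le\mu_{n-1}\le1.
\]
Set $\mu_j=1$ for $j\ge n$, and let $\nu_a=\mu_{ga}$. For $0\le l<g$, let $n_l$ be the number of indices $0\le j<n$ with $j\equiv l\pmod g$. Put $w_{a0}=x_{ga}$ for $0\le a<n_0$. For $l\ge1$ we have $\nu_a\le\mu_{ga+l}\le\nu_{a+1}$. So converse interlacing gives linear forms $w_{al}$, $0\le a\le n_l$, with
\[
\sum_aw_{al}^2=\sum_{j\equiv l}x_j^2,\qquad \sum_a\nu_aw_{al}^2=\sum_{j\equiv l}\mu_jx_j^2.
\]
(If $n_l=0$, take $w_{0l}=0$.) Therefore $q_1=\sum_{a,l}\nu_aw_{al}^2$ and $q_2=\sum_{a,l}(1-\nu_a)w_{al}^2$.

Suppose first that $s=2m+1$, so that $n-1=gm$. For each $a=0,\dots,m$ there are exactly $g$ forms $w_{al}$. Regard them as the real coordinates of a vector $(y_a,z_a)\in\K^2$. Give $u_1$ and $u_2$ the components
\[
\sqrt{\nu_a}\,(y_a,z_a)\quad\text{and}\quad\sqrt{1-\nu_a}\,(-\bar z_a,\bar y_a)
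\]
respectively. These are orthogonal for each $a$, and they use $2m+2=s+1$ coordinates in all.

Suppose now that $s=2m$, so that $n-1=g(m-1)+\beta$. Treat $a=0,\dots,m-1$ in the same way. For $a=m$ only the forms with $1\le l\le\beta$ occur, and $\nu_m=1$. They make up one further coordinate of $u_1$, and we set the corresponding coordinate of $u_2$ to zero. Again $s+1$ coordinates are used.
\end{proof}

\begin{proposition}\label{pair}
Let $f_1,f_2$ be RZ quadratics, let $p\in E_1\cap E_2$, and let $\rho\ge\rank(R_1+R_2)$ be a positive integer. Then $C_1\cap C_2$ is described by a pencil $L$ of size $s(\rho)+3$ with
\[
\det(I+L(x))=f_1(x)f_2(x)(1+p^Tx)^{s(\rho)-1}.
\]
\end{proposition}
\begin{proof}
Since $p\in E_i$, the quadratic form
\[
q_i(x)=(\lambda_i^+(x)-p^Tx)(p^Tx-\lambda_i^-(x))=x^TR_ix-((c_i-p)^Tx)^2
\]
satisfies $0\le q_i(x)\le x^TR_ix$. So $q_1,q_2$ are forms on $\R^n/\ker(R_1+R_2)$, and Lemma~\ref{forms} gives maps $u_1,u_2$ into $\K^{s(\rho)+1}$. Let
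\[
K(x)=\begin{bmatrix}2(c_1-p)^Tx&0&u_1^*\\0&2(c_2-p)^Tx&u_2^*\\u_1&u_2&0\end{bmatrix},\qquad L(x)=(p^Tx)I+K(x).
\]
Taking a Schur complement gives
\[
\det(tI-K(x))=t^{s(\rho)-1}\prod_{i=1}^2\big(t^2-2t(c_i-p)^Tx-q_i(x)\big).
\]
Thus the eigenvalues of $L(x)$ are $\lambda_1^\pm(x)$, $\lambda_2^\pm(x)$ and $s(\rho)-1$ copies of $p^Tx$. Since $p^Tx\le\lambda_1^+(x)$, condition (\ref{gauge}) holds.
\end{proof}

\begin{example}
Let $f_1=1-x_1^2-5x_2^2-4x_3^2$ and $f_2=1-4x_1^2-5x_2^2-x_3^2$. Take $p=0$,
\[
u_1=(x_1,x_2,2x_3,2x_2)^T,\qquad u_2=(-2x_2,2x_1,-x_2,x_3)^T.
\]
This gives a symmetric MDR of $f_1f_2$ of size $6$, while the block diagonal one has size $8$.
\end{example}

\subsection{When a block can be shared}

\begin{theorem}\label{two}
Let $f_1,f_2$ be RZ quadratics of ranks $r_1,r_2\ge2$, and suppose that neither of $C_1,C_2$ contains the other. Let $\rho=\rank(R_1+R_2)$.
\begin{enumerate}
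\item If $E_1\cap E_2=\emptyset$, then $\sigma(f_1,f_2)=s(r_1)+s(r_2)$.
\item If $E_1\cap E_2\ne\emptyset$, then $s(\rho)\le\sigma(f_1,f_2)\le s(\rho)+3$.
\end{enumerate}
In particular, for $\K=\R$ and $r_1=r_2=n$, the least size is $2n$ in the first case and lies between $n$ and $n+3$ in the second.
\end{theorem}
\begin{proof}
The upper bounds come from (\ref{arrow}) and Proposition~\ref{pair}. Let $L$ have size $d$ and describe $C_1\cap C_2$. Let $\Omega_i$ be the open set where $\lambda_i^+>\max\{0,\lambda_{3-i}^+\}$. It contains the negative of each point of $C_{3-i}\setminus C_i$, so it is nonempty. By (\ref{gauge}), $\lmax(L(x))=\lambda_i^+(x)$ on $\Omega_i$.

If $E_1$ and $E_2$ are disjoint, a separating hyperplane gives an $x$ with $\lambda_1^+(x)<\lambda_2^-(x)$. By Lemma~\ref{count}, $L(x)$ has at least $s(r_1)$ eigenvalues in $(-\infty,\lambda_1^+(x)]$ and at least $s(r_2)$ in $[\lambda_2^-(x),\infty)$. This proves 1.

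Now let $p\in E_1\cap E_2$. Put $K(x)=L(x)-(p^Tx)I$ and $h(x)=\lambda_1^+(x)-p^Tx$. Note that $c_i^Tz=p^Tz$ for $z\in\ker R_i$. Let $W$ be the space of Lemma~\ref{flat} for $f_2$ and $\Omega_2$. Then $\dim W\ge s(r_2)$, and $K(z)W=0$ for $z\in\ker R_2$.

Since $r_1\ge2$, the function $h$ does not vanish on any open set. Choose $x\in\Omega_1$ such that $h(x)\ne0$ and the multiplicity of the largest eigenvalue of $K$ is constant near $x$. In particular $R_1x\ne0$. Let $v$ be an eigenvector of $K(x)$ for $h(x)$. We claim that $K(z)v=0$ implies $z\in\ker R_1$.

If $K(z)v=0$, then $h(x)$ is an eigenvalue of $K(x+tz)$ for all $t$. For small $|t|$ the only eigenvalue near $h(x)$ is the largest one, so $h(x+tz)=h(x)$. Hence $\|R_1^{1/2}(x+tz)\|$ is affine in $t$ near $0$, which forces $z\in\alpha x+\ker R_1$ for some $\alpha\in\R$. Then $h(x+tz)=(1+t\alpha)h(x)$ for small $|t|$, so $\alpha=0$, as claimed.

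The real linear map $z\mapsto K(z)v$ sends $\ker R_2$ into $W^\perp$. Its kernel there lies in $\ker R_1\cap\ker R_2$, so its rank is at least $\rho-r_2$. Therefore
$d\ge s(r_2)+\lceil(\rho-r_2)/\beta\rceil\ge s(\rho)$.
\end{proof}

\section{Joint Representations of Any Number of Quadratic Polynomials}

\subsection{Concave quadratic polynomials}

We first find systems for which no sharing is possible. They consist of cylinders over subspaces that meet pairwise in at most a line. For coordinate subspaces, this is the condition behind the Zarankiewicz bound of Cui, Qi and Xu \cite{CQX} on the number of squares in a biquadratic form. Here the bound must hold for arbitrary pencils.

\begin{theorem}\label{cyl}
Let $U_1,\dots,U_k\subseteq\R^n$ be subspaces of dimension $r\ge2$ with $\dim(U_i\cap U_j)\le1$ for $i\ne j$. Let $P_i$ be the orthogonal projection onto $U_i$, and let $f_i=1-\|P_ix\|^2$. Then $\sigma(f_1,\dots,f_k)=k\,s(r)$. If $r\ge\beta+2$, then also $\tau(f_1,\dots,f_k)=k\,s(r+1)$.
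\end{theorem}
\begin{proof}
The upper bound for $\sigma$ comes from (\ref{arrow}). For $\tau$, use the blocks $\left[\begin{smallmatrix}0&u^*\\u&0\end{smallmatrix}\right]$ of \cite{DP}, where $u(x)\in\K^{\lceil r/\beta\rceil}$ and $\|u(x)\|=\|P_ix\|$.

Let $L$ describe $C_1\cap\dots\cap C_k$. Choose unit vectors $y_i\in U_i$ such that, for $i\ne j$, we have $y_i\notin U_j$ and
\begin{equation}\label{span}
(U_i\cap U_j)^\perp+\R(y_i-y_j)=\R^n.
\end{equation}
Condition (\ref{span}) is automatic if $U_i\cap U_j=0$, and it says $e^Ty_i\ne e^Ty_j$ if $U_i\cap U_j$ is a line $\R e$. Since $r\ge2$, a generic choice works.

Let $\Omega_i$ be a small neighbourhood of $y_i$ in $\R^n$. There $\|P_ix\|$ is positive and exceeds every other $\|P_jx\|$, so $\lmax(L(x))=\|P_ix\|$. Let $W_i$ be the space given by Lemma~\ref{flat}. Then $\dim W_i\ge s(r)$, and $L(z)W_i=0$ for $z\in U_i^\perp$.

We show that $W_i\perp W_j$ for $i\ne j$. Let $v$ and $w$ be eigenvectors for the largest eigenvalue at points $x\in\Omega_i$ and $x'\in\Omega_j$. Put $y=P_ix/\|P_ix\|$ and $y'=P_jx'/\|P_jx'\|$. Then $L(y)v=v$ and $L(y')w=w$. The real linear function $\phi(z)=w^*L(z)v$ vanishes on $U_i^\perp+U_j^\perp=(U_i\cap U_j)^\perp$. It also vanishes at $y-y'$, because $\phi(y)=w^*v=\phi(y')$. If the neighbourhoods are small enough, (\ref{span}) holds with $y-y'$ in place of $y_i-y_j$. Hence $\phi=0$ and $w^*v=0$. So $L$ has size at least $\sum_i\dim W_i\ge k\,s(r)$.

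Now suppose that $L$ is an MDR of $f_1\cdots f_k$. Take $x$ with all $P_ix\ne0$. By Lemma~\ref{flat}, $W_i$ contains unit eigenvectors $v_i^\pm$ of $L(x)$ for $\pm\|P_ix\|$. These $2k$ vectors are orthonormal, and $L(x)$ has rank $2k$. Thus
\[
L(x)=\sum_{i=1}^k\|P_ix\|\big(v_i^+(v_i^+)^*-v_i^-(v_i^-)^*\big).
\]
So the compression $K_i$ of $L$ to $W_i$ satisfies $\det(I+K_i(x))=f_i(x)$ on a dense set, and hence everywhere.

It remains to bound $d_i=\dim W_i$. As in \cite{LS}, we compare a sphere with a space of kernels. For each unit vector $y\in U_i$, the matrix $K_i(y)$ has $1$ as a simple eigenvalue, with a unit eigenvector $v$. The linear function $z\mapsto v^*K_i(z)v$ on $U_i$ has norm at most $1$ and takes the value $1$ at $y$, so it equals $y^Tz$. Therefore $y\mapsto\K v$ is a continuous injection
\[
S^{r-1}\longrightarrow\K\mathbb{P}^{d_i-1}.
\]
By invariance of domain, $\beta(d_i-1)\ge r-1$, and in the case of equality the map is a homeomorphism. The space $\K\mathbb{P}^m$ is not a sphere for $m\ge2$, so equality forces $d_i=2$ and $r=\beta+1$. For $r\ge\beta+2$ we conclude that $\beta(d_i-1)\ge r$, that is, $d_i\ge s(r+1)$.
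\end{proof}

We can now prove the main result for concave polynomials.

\begin{theorem}\label{concave}
Let $k\ge1$, $n\ge3$ and $r=\lceil n/2\rceil$.
\begin{enumerate}
\item Every $k$-tuple of concave quadratics in $n$ variables has $\sigma\le\tau\le\lceil k/2\rceil(s(n)+3)$.
\item There is a nonempty open set of $k$-tuples with all $A_i\prec0$ on which $\sigma\ge k\,s(r)$ and, if $r\ge\beta+2$, also $\tau\ge k\,s(r+1)$.
\item Let $k$ be even. The maximum of $\tau$ over all $k$-tuples of concave quadratics is
\[
\frac{k(n+3)}2\ \text{ if }\K=\R,\ n\ge5,\ n\text{ odd};\qquad
\frac{k(n+7)}4\ \text{ if }\K=\C,\ n\ge9,\ n\equiv1\!\!\pmod4.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For 1, group the polynomials in pairs, adding the constant polynomial $1$ if $k$ is odd. Apply Proposition~\ref{pair} to each pair with $p=0$ and $\rho=n$.

For 2, note that $2r\le n+1$. So $k$ generic subspaces of dimension $r$ satisfy the hypothesis of Theorem~\ref{cyl}. We show that its lower bounds persist under perturbation. Take a convergent sequence of tuples of RZ quadratics whose regions have intersections described by pencils of a fixed size $d$. Applying (\ref{gauge}) to $x$ and $-x$ shows that these pencils are bounded. A subsequence converges, and (\ref{gauge}) passes to the limit. If the pencils are MDRs of the products, so is the limit. Thus the conditions $\sigma\le d$ and $\tau\le d$ are closed. The lower bounds therefore hold for all tuples of RZ quadratics near the cylinders. For small $\varepsilon>0$, these include an open neighbourhood of the tuple $f_i=1-\|P_ix\|^2-\varepsilon\|x\|^2$.

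For 3, write $n=2\beta m+1$ with $m\ge2$. Then $r=\beta m+1\ge\beta+2$, $s(n)=2m+1$ and $s(r+1)=m+2$. The bounds on $\tau$ in 1 and 2 both equal $k(m+2)$.
\end{proof}

\subsection{Quadratic polynomials that are not concave}

When the dual ellipsoids are small and far apart, even the factor of two is lost.

\begin{theorem}\label{cones}
Let $p_1,\dots,p_k\in\R^n$ be unit vectors with $\|p_i-p_j\|\ge\delta$ for $i\ne j$, where $0<\delta\le1$. Put $\varepsilon=(\delta^2/(24k))^2$. Let $f_i$ be an RZ quadratic of rank $r_i\ge2$ such that $E_i$ lies within distance $\varepsilon$ of $p_i$. Then $\sigma(f_1,\dots,f_k)=\sum_is(r_i)$.
\end{theorem}
\begin{proof}
Only the lower bound is needed. Let $L$ describe $C_1\cap\dots\cap C_k$. By hypothesis, $|\lambda_i^\pm(x)-p_i^Tx|\le\varepsilon\|x\|$. Since $p_j^Tp_i\le1-\delta^2/2$ for $j\ne i$, equation (\ref{gauge}) gives $\lmax(L(x))=\lambda_i^+(x)$ near $p_i$. Let $V_i$ be the span of the eigenvectors of $L(p_i)$ with eigenvalues at least $1-\varepsilon$. As $\lambda_i^-(p_i)\ge1-\varepsilon$, Lemma~\ref{count} gives $\dim V_i\ge s(r_i)$. We show that the sum of the $V_i$ is direct.

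Fix $i$, let $\|z\|\le\delta/2$, and put $x=p_i+z$. Then $p_i^Tx>0$, $p_i^Tx\ge p_j^Tx$ for all $j$, and $\|x\|\le2$. By (\ref{gauge}),
\[
M(z):=(1+p_i^Tz+2\varepsilon)I-L(p_i+z)\succeq0.
\]
We have $M(z)+M(-z)=2M(0)$ and $\lmax(L(-p_i))\le1+\varepsilon$. Hence $0\preceq M(z)\preceq2M(0)\preceq6I$. A unit vector $v\in V_i$ satisfies $v^*M(0)v\le3\varepsilon$, so
$\|M(z)v\|^2\le6\,v^*M(z)v\le36\varepsilon$. Therefore
\[
\|L(z)v-(p_i^Tz)v\|=\tfrac12\|M(-z)v-M(z)v\|\le6\sqrt\varepsilon.
\]
Now let $v\in V_i$ and $w\in V_j$ be unit vectors with $i\ne j$, and let $z$ have length $\delta/2$ and the direction of $p_i-p_j$. Estimating $w^*L(z)v$ once through $v$ and once through $w$ gives
\[
\tfrac12\delta^2\,|w^*v|\le(p_i-p_j)^Tz\,|w^*v|\le12\sqrt\varepsilon,
\]
so $|w^*v|\le1/k$. Unit vectors taken from distinct spaces $V_i$ thus have a strictly diagonally dominant Gram matrix, and are linearly independent.
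\end{proof}

\begin{corollary}\label{worst}
For all $k\ge1$ and $n\ge2$, the maximum of $\sigma$ over $k$-tuples of RZ quadratics in $n$ variables is exactly $k\,s(n)$. With $p_i$ and $\varepsilon$ as in Theorem~\ref{cones}, it is attained by the system
\[
\varepsilon\|x\|\le1+p_i^Tx,\qquad i=1,\dots,k.
\]
\end{corollary}
\begin{proof}
The upper bound was noted after (\ref{arrow}). Apply Theorem~\ref{cones} to the polynomials $f_i=(1+p_i^Tx)^2-\varepsilon^2\|x\|^2$, which have rank $n$.
\end{proof}

Theorem~\ref{two} might suggest that pairwise disjointness of the dual ellipsoids is enough in Theorem~\ref{cones}. The next example shows that it is not.

\begin{example}\label{three}
Let $\K=\R$, let $k\ge3$, and let $m$ be a positive multiple of $2^k$. We construct $k$ quadratics of rank $m+2$ such that any two of them need size $2m+4$, while all $k$ together need size at most $2m+2k$.

The variables are $w\in\R^m$, $y\in\R^2$, and $z\in\R^k$ with $\sum z_i=0$. Let $\theta_i=2\pi i/k$, and let $O_i$ be the rotation of the plane by $\theta_i/2$. Put $\xi_i=y_1\cos\theta_i+y_2\sin\theta_i$, $\eta_i=-y_1\sin\theta_i+y_2\cos\theta_i$, and
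\[
M=\begin{bmatrix}1+y_1&y_2\\y_2&1-y_1\end{bmatrix},\quad
M_i=O_i^TMO_i=\begin{bmatrix}1+\xi_i&\eta_i\\\eta_i&1-\xi_i\end{bmatrix},\quad
N_i=\begin{bmatrix}\frac{1+z_i}{8k}&\eta_i\\\eta_i&1-\xi_i\end{bmatrix}.
\]
The polynomial $f_i=8k(\det N_i-\|w\|^2)$ is RZ of rank $m+2$, with
\[
\lambda_i^\pm=\tfrac12(z_i-\xi_i)\pm\sqrt{\tfrac14(z_i+\xi_i)^2+8k(\eta_i^2+\|w\|^2)}.
\]
Its region is $C_i=\{N_i\succeq0,\ \det N_i\ge\|w\|^2\}$.

Let $i\ne j$. The point with $z_i=2$, $z_j=-2$ and all other coordinates zero lies in $C_i\setminus C_j$. Next take $w=0$, fix $y$ with $\xi_i<\xi_j$, and let $z_i=-z_j\to\infty$. Then $\lambda_i^-\to-\xi_i$ and $\lambda_j^+\to-\xi_j<-\xi_i$, so $E_i\cap E_j=\emptyset$. By Theorem~\ref{two}, $\sigma(f_i,f_j)=2m+4$.

By the Hurwitz--Radon theorem \cite{Sh}, there are real $m\times m$ matrices $J_1,\dots,J_k$ such that, for every $w$, the vectors $J_iw$ are pairwise orthogonal of length $\|w\|$. Let $B=[\,O_1\otimes J_1w\ \cdots\ O_k\otimes J_kw\,]$ and
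\[
\mathcal M=\begin{bmatrix}\diag(\adj N_1,\dots,\adj N_k)&B^T\\B&M\otimes I_m\end{bmatrix}.
\]
This matrix is affine in the variables, has size $2m+2k$, and is positive definite at the origin. We claim that $\mathcal M\succeq0$ exactly on $C_1\cap\dots\cap C_k$.

Both conditions imply that all $N_i\succeq0$, so assume this. Then $0\le1+z_i\le k$ and $\eta_i^2\le(1-\xi_i)/8$. Since $\sum\xi_i=0$ and $\sum\eta_i^2=k\|y\|^2/2$, summation gives $\|y\|\le1/2$. Hence $M\succ0$, and $M_i-N_i$ is positive semidefinite of rank one. By a Schur complement, $\mathcal M\succeq0$ if and only if $\adj N_i\succeq\|w\|^2M_i^{-1}$ for all $i$. This says that $\|w\|^2$ is at most the least eigenvalue of
\[
M_i\adj N_i=(\det N_i)I+(M_i-N_i)\adj N_i.
\]
The last summand is singular and has nonnegative trace, so that eigenvalue is $\det N_i$. This proves the claim, and a congruence makes $\mathcal M$ monic.
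\end{example}

\section{Conclusion}

For $k$ concave quadratics in $n$ variables, the worst case size is $(1+o(1))\,kn/2$ for symmetric matrices and $(1+o(1))\,kn/4$ for Hermitian matrices, as both $k$ and $n$ tend to infinity. This holds for MDRs of the product and for arbitrary LMIs alike. It is half the size obtained by placing the representations of \cite{DP} along the diagonal. For general RZ quadratics and $n\ge2$, the block diagonal LMI is exactly optimal in the worst case.

Two gaps remain in the concave case. For symmetric LMIs and even $k$, our bounds are $k\lceil n/2\rceil$ and $k(n+3)/2$. For odd $k\ge3$ they differ by a further term of about $n/2$, so for three ellipsoids we only know that the worst case lies between $3n/2$ and $2n+O(1)$. It also remains open to determine the least size for every system of three or more quadratics. Example~\ref{three} shows that a system can share blocks even when no two of its members can.

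\end{document}
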